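# Rank Profiles of Sampled Tensors: Universality in Completion and Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the CP rank of a partially sampled tensor can depend on the values given to its missing entries. The dependence is semialgebraic, and the ranks of two completions differ by at most the rank of their difference. We prove that, in every order $d\ge3$, there is no other restriction. Any integer function with these two properties becomes the rank, up to an additive constant, once suitable observed entries are placed around the tensor. In particular, for a block of any size there is a tensor $\mathcal B$ with $\operatorname{rank}(\mathcal B+\mathcal X)=\operatorname{rank}(\mathcal B)-\operatorname{rank}(\mathcal X)$ for every $\mathcal X$ in the block. We deduce the exact list of dimension sequences that the sets of completions of each rank can have. For clustering, we characterize how the dimension of the smallest tensor space covering a cluster can grow when subtensors join it. Both characterizations have versions over every field.

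**Keywords:** CP rank, tensor completion, tensor spaces, clustering, substitution method, universality.

## 1. Introduction

Low-rank methods for incomplete data compare the ranks of closely related arrays. Completion compares different ways of filling in the missing entries, and clustering compares different groups of subtensors. For matrices these comparisons obey strong rules, such as semicontinuity and submodularity. It is natural to ask which rules hold for the canonical polyadic (CP) rank.

The question arises in the work of Ashraphijuo and Wang (2020) on unions of tensor spaces, that is, of subspaces spanned by rank-one tensors. To separate spaces of different dimensions, they follow the rank while the missing entries are changed one at a time. They use two rules: one change moves the rank by at most one, and if a single entry can produce two ranks, then the larger occurs for infinitely many values. The second rule has exceptions (Example 1 below). We show that the first rule, stated for all low-rank changes, is essentially the only one. We then prove a corresponding theorem for the tensor space that covers a cluster.

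Several properties of particular rank loci are known. There are no gaps between typical real ranks (Bernardi et al., 2018), the closures of the complex loci of high rank are nested (Buczyński et al., 2018), and the rank-one directions that lower the rank have been computed in small formats (Bernardi et al., 2024). In another line of work, Håstad (1990) showed that tensor rank is NP-hard, and Derksen (2016) reduced completion to the rank of a tensor with one more mode. Shitov (2016) and Schaefer and Štefankovič (2018) encoded arbitrary polynomial systems in the existence of a decomposition of a given length. These universality results concern one rank threshold of one tensor. Ours prescribes the exact rank of all completions at once, and its conditions are necessary as well as sufficient.

The closest technique is due to Shitov (2019), who developed it further in a preprint (Shitov, n.d.). For three-way tensors, he showed that adding members of an arbitrary matrix space to the slices can be simulated by adjoining rank-one slices in a larger format. We use this idea with a different construction, which works in every order and depends affinely on the generators of the space. The affine dependence lets us treat the space itself as an unknown. We are not aware of an earlier characterization of either class of functions studied here.

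Section 2 collects definitions. Section 3 poses the two problems and recalls what happens for matrices. Section 4 shows how one fixed tensor can carry out a minimization. Sections 5 and 6 solve the completion and clustering problems, and Section 7 discusses what remains open.

## 2. Preliminaries

Fix a field $\mathbb F$ and an order $d\ge3$. Write $[n]=\{1,\dots,n\}$, $V_i=\mathbb F^{n_i}$, and
$$U=V_1\otimes\cdots\otimes V_{d-1},\qquad V=U\otimes V_d .$$
The *slices* of $\mathcal X=\sum_jX_j\otimes e_j\in V$ are the subtensors $X_j\in U$. The rank of a tensor is the least number of outer products that sum to it. Applying a linear map in one mode cannot increase the rank, and the rank is at least that of any matricization. Every tensor in $U\otimes\mathbb F^c$ has rank at most $\dim U$. For a subspace $L$ of tensors, put
$$\operatorname{rank}_L(\mathcal X)=\min_{\mathcal Z\in L}\operatorname{rank}(\mathcal X+\mathcal Z).$$

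**Definition 1** *An enlargement of $V$ (or of $U$) is obtained by adding new basis vectors in some modes. Old tensors are padded with zeros, which preserves their rank. A frame for $V$ is a tensor in an enlargement that vanishes on the box $[n_1]\times\cdots\times[n_d]$. For $J\subseteq[n_d]$, a $J$-frame is a frame whose slices with index in $[n_d]\setminus J$ are entirely zero.*

**Definition 2** *A tensor space is a subspace of $U$ spanned by rank-one tensors. For subspaces $A,M\subseteq U$, let $\tau(A\mid M)$ be the least $k$ such that $A\subseteq M+\operatorname{span}(u_1,\dots,u_k)$ with each $u_i$ of rank one. Thus $\tau(A):=\tau(A\mid0)$ is the least dimension of a tensor space containing $A$.*

If the slices of $\mathcal X\in U\otimes\mathbb F^c$ span $A$, then reading a decomposition slice by slice gives
$$\operatorname{rank}(\mathcal X)=\tau(A),\qquad \operatorname{rank}_{M\otimes\mathbb F^c}(\mathcal X)=\tau(A\mid M).\tag{1}$$

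**Definition 3** *A subset of $\mathbb F^k$ is definable if it has the form*
$$\{x:\ p_1(x,y)=\cdots=p_l(x,y)=0\text{ for some }y\in\mathbb F^{k'}\}$$
*with polynomials $p_i$ over $\mathbb F$. An integer function $f$ is definable if it takes finitely many values and every set $\{f\le j\}$ is definable.*

Over $\mathbb R$ the definable sets are the semialgebraic sets, for which we refer to Bochnak et al. (1998). Over an algebraically closed field they are the constructible sets, and over a finite field they are all sets. Over any field they include the sets $\{p\ne0\}$, and they are closed under finite unions, finite intersections, projections and polynomial preimages. Hence sums and minima of finitely many definable functions are definable. The rank is definable, since the existence of a decomposition is a polynomial system.

The next lemma is the classical substitution method (Hopcroft and Kerr, 1971; Håstad, 1990).

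**Lemma 4** *Let $G_1,\dots,G_h\in U$ have rank at most one and span $M$. Let $w_1,\dots,w_h$ be new basis vectors in mode $d$. Then every $\mathcal X\in V$ satisfies*
$$\operatorname{rank}\Big(\mathcal X+\sum_iG_i\otimes w_i\Big)=\dim M+\operatorname{rank}_{M\otimes V_d}(\mathcal X).$$
*The same holds with any other mode in place of mode $d$.*

**Proof** Let $A$ be the span of the slices of $\mathcal X$. By (1), the claim is $\tau(A+M)=\dim M+\tau(A\mid M)$. The inequality $\le$ holds because $M$ is a tensor space. Conversely, if a tensor space $T$ contains $A+M$, then a basis of $M$ extends to a basis of $T$ by $\dim T-\dim M$ rank-one tensors. Hence $\tau(A\mid M)\le\dim T-\dim M$. ∎

## 3. Problem Statements, Main Results and the Matrix Case

### 3.1. Problem Statements

#### 3.1.1. Ranks of Completions

Let $\mathcal U_\Omega$ be a sampled tensor, with $\Omega$ the set of observed positions. Its completions form an affine subspace $\mathscr C\subseteq V$. Surround $\mathcal U_\Omega$ by a frame $\mathcal B$, and regard all entries outside the original box as observed. The new sampled tensor has the same missing positions, and its completions are the tensors $\mathcal X+\mathcal B$ with $\mathcal X\in\mathscr C$.

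We call $f:\mathscr C\to\mathbb Z$ a *rank profile* if there are a frame $\mathcal B$ and an integer $C$ such that
$$\operatorname{rank}(\mathcal X+\mathcal B)=C+f(\mathcal X)\qquad\text{for all }\mathcal X\in\mathscr C.$$
The constant does not affect any comparison between completions. Our first problem is to determine all rank profiles.

#### 3.1.2. The Cost of Joining a Cluster

Let the subtensors of a cluster span a subspace $B$ of an enlargement of $U$. Suppose that new subtensors spanning $A\subseteq U$ join the cluster. The dimension of the smallest covering tensor space then grows by
$$g(A)=\tau(A+B)-\tau(B).$$
A function on the subspaces of $U$ that arises in this way is a *joining cost*. Our second problem is to determine all joining costs.

### 3.2. Overview of the Results and the Analysis

The argument proceeds as follows.

| Step | Conclusion |
|---|---|
| Lemma 5 | Any subspace of $U$ can be simulated by a tensor space. |
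| Lemma 7 | A frame can minimize the rank over any linear space of tensors. |
| Lemmas 9 and 10 | Any definable penalty can be added to that minimization. |
| Theorem 11 | The rank profiles are the definable $f$ with $\lvert f(\mathcal X)-f(\mathcal Y)\rvert\le\operatorname{rank}(\mathcal X-\mathcal Y)$. |
| Theorem 13 | The dimension sequences of the real rank loci are classified. |
| Theorem 15 | The joining costs are the definable monotone $g$ with $g(0)=0$ that grow by at most one per added rank-one tensor. |

### 3.3. The Matrix Case

Both classes are much smaller when $d=2$. If a matrix has one missing entry, every minor is affine in that entry. The rank is therefore constant, or it drops at exactly one value. With more missing entries, every set $\{f\le j\}$ is cut out by polynomial equations.

For the clustering problem, $g(A)=\dim(A+B)-\dim B$. The columns that join at no cost form a linear subspace, and the cost of a set of columns is a matroid rank function. Corollaries 12 and 16 show that all of these properties are lost when $d\ge3$.

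## 4. Minimization by a Fixed Frame

### 4.1. Simulating a Subspace by a Tensor Space

Lemma 4 applies only to tensor spaces. To handle a tensor of higher rank, we split it into rank-one pieces and tie their coefficients together along a highly connected graph. In a combination of low rank, only a few coefficients can disagree with the others, and a linear map removes those pieces.

For $S=(S_1,\dots,S_s)\in U^s$, write $A_S=\operatorname{span}(S_1,\dots,S_s)$.

**Lemma 5** *For every $s\ge1$ there are an enlargement $U'$ of $U$ and affine maps $G_1,\dots,G_h:U^s\to U'$, all of whose values have rank one, with the following properties. For every $S\in U^s$, the space $M_S=\operatorname{span}(G_1(S),\dots,G_h(S))$ satisfies*

*(i) $A_S\subseteq M_S$ and $\dim M_S=h-s+\dim A_S$;*

*(ii) $\operatorname{rank}_{M_S\otimes\mathbb F^c}(\mathcal X)=\operatorname{rank}_{A_S\otimes\mathbb F^c}(\mathcal X)$ for all $c\ge1$ and all $\mathcal X\in U\otimes\mathbb F^c$.*

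**Proof** Put $\rho=\dim U$, and enlarge mode 2 to size $3\rho+1$. Consider the graph with vertex set
$$\Gamma=[3\rho+1]\times[n_3]\times\cdots\times[n_{d-1}],$$
in which two vertices are adjacent when they differ in exactly one coordinate. For $d=3$ this is a complete graph. Let $e_\gamma$, $\gamma\in\Gamma$, be the standard basis tensors in modes $2,\dots,d-1$. If $\gamma$ and $\gamma'$ are adjacent, then $e_\gamma+e_{\gamma'}$ has rank one.

Write $S_t=\sum_\gamma v_{t,\gamma}\otimes e_\gamma$ with $v_{t,\gamma}\in V_1$. For each $t\in[s]$ and each edge $\epsilon$, add a new basis vector $w_{t,\epsilon}$ in mode 1. The tensors $G_i(S)$ are
$$P_{t,\gamma}=\Big(v_{t,\gamma}+\sum_{\epsilon\ni\gamma}w_{t,\epsilon}\Big)\otimes e_\gamma,
\qquad
Q_{t,\epsilon}=w_{t,\epsilon}\otimes(e_\gamma+e_{\gamma'})\quad\text{for }\epsilon=\{\gamma,\gamma'\}.$$
They have rank one and are affine in $S$. Moreover,
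$$\sum_\gamma P_{t,\gamma}-\sum_\epsilon Q_{t,\epsilon}=S_t,\tag{2}$$
so $A_S\subseteq M_S$. Every member of $\mathcal X+M_S\otimes\mathbb F^c$ has the form
$$\mathcal Y=\mathcal X+\sum_{t,\gamma}P_{t,\gamma}\otimes b_{t,\gamma}-\sum_{t,\epsilon}Q_{t,\epsilon}\otimes a_{t,\epsilon},\qquad a_{t,\epsilon},b_{t,\gamma}\in\mathbb F^c.\tag{3}$$
In the first matricization of $\mathcal Y$, the row indexed by $w_{t,\epsilon}$ is
$$e_\gamma\otimes(b_{t,\gamma}-a_{t,\epsilon})+e_{\gamma'}\otimes(b_{t,\gamma'}-a_{t,\epsilon}).\tag{4}$$

For (i), take $c=1$ and $\mathcal X=0$. The graph is connected, so the rows (4) all vanish exactly when, for each $t$, all the coefficients with index $t$ have a common value $\eta_t$. In that case $\mathcal Y=\sum_t\eta_tS_t$ by (2). The linear relations among the $G_i(S)$ therefore form a space of dimension $s-\dim A_S$, which proves (i).

In (ii), the inequality $\le$ follows from $A_S\subseteq M_S$. For the converse, choose $\mathcal Y$ of minimum rank in (3). Then $\operatorname{rank}(\mathcal Y)\le\operatorname{rank}(\mathcal X)\le\rho$.

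Fix $t$, and call an edge *active* if its row (4) is nonzero. Pairwise disjoint active edges give linearly independent rows, so a maximal matching of active edges has at most $\rho$ edges. Its endpoints form a set $Z_t$ with $|Z_t|\le2\rho$ that meets every active edge.

The graph on $\Gamma\setminus Z_t$ is connected. Indeed, some $j\in[3\rho+1]$ is not the first coordinate of any vertex of $Z_t$. The vertices with first coordinate $j$ form a connected set, and every other vertex is adjacent to one of them. No edge of $\Gamma\setminus Z_t$ is active, so all its vertices and edges carry one coefficient $\eta_t\in\mathbb F^c$.

Put $b'_{t,\gamma}=b_{t,\gamma}-\eta_t$ and $a'_{t,\epsilon}=a_{t,\epsilon}-\eta_t$. Doing this for every $t$ and using (2), we obtain
$$\mathcal Y=\mathcal X+\sum_tS_t\otimes\eta_t+\sum_t\sum_{\gamma\in Z_t}P_{t,\gamma}\otimes b'_{t,\gamma}-\sum_{t,\epsilon}Q_{t,\epsilon}\otimes a'_{t,\epsilon}.\tag{5}$$

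A vertex $\gamma\in Z_t$ has at least $3\rho$ neighbors, so at least $\rho+1$ of them lie outside $Z_t$. For such a neighbor $\gamma'$, the row (4) of $\epsilon=\{\gamma,\gamma'\}$ has $e_{\gamma'}$-component $-a'_{t,\epsilon}$. The rows of the other edges at $\gamma$ have no such component. If all these $a'_{t,\epsilon}$ were nonzero, we would have $\rho+1$ independent rows, which is impossible. We may therefore choose an edge $\epsilon(t,\gamma)$ from $\gamma$ to $\Gamma\setminus Z_t$ with $a'_{t,\epsilon(t,\gamma)}=0$. It contains no other vertex of $Z_t$.

Define a linear map in mode 1 that fixes $V_1$, sends $w_{t,\epsilon(t,\gamma)}$ to $-v_{t,\gamma}$ for every $t$ and $\gamma\in Z_t$, and sends the remaining new basis vectors to zero. This map annihilates every $P_{t,\gamma}$ with $\gamma\in Z_t$, and every $Q_{t,\epsilon}$ with $a'_{t,\epsilon}\ne0$. By (5), it sends $\mathcal Y$ to $\mathcal X+\sum_tS_t\otimes\eta_t$. Hence $\operatorname{rank}(\mathcal Y)\ge\operatorname{rank}_{A_S\otimes\mathbb F^c}(\mathcal X)$. ∎

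**Remark 6** *For $d=3$ and a fixed $S$, part (ii) corresponds to Claim 5 in the arXiv version of Shitov (2019), where the tensor is first cloned. The affine dependence on $S$ and the formula in (i) will be needed in Section 6.*

### 4.2. Arbitrary Linear Spaces of Tensors

Lemmas 4 and 5 minimize over modifications that are chosen independently in each slice. We now couple different slices, by attaching identity blocks so large that any inconsistent choice is too expensive. Write $\mathbb F^J=\operatorname{span}(e_j:j\in J)\subseteq V_d$.

**Lemma 7** *Let $J\subseteq[n_d]$, and let $L\subseteq U\otimes\mathbb F^J$ be a subspace. There are a $J$-frame $\mathcal B$ and an integer $C$ such that*
$$\operatorname{rank}(\mathcal X+\mathcal B)=C+\operatorname{rank}_L(\mathcal X)\qquad\text{for all }\mathcal X\in V.$$

**Proof** We may assume that $L\ne0$. Let $\mathcal S_t=\sum_{j\in J}S_{t,j}\otimes e_j$, $t\in[s]$, be a basis of $L$, and put $\rho=\dim U$. A *label* $\lambda$ is either a pair $(t,j)\in[s]\times J$ or an index $t\in[s]$. For each label and each $i\in[\rho+1]$, add new basis vectors $x_{\lambda,i}$ in mode 1 and $y_{\lambda,i}$ in mode 2. Call the enlarged first factor $V_1'$.

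Let $z=e_1\otimes\cdots\otimes e_1$ in modes $3,\dots,d-1$, this factor being absent when $d=3$. Define
$$I_\lambda=\sum_ix_{\lambda,i}\otimes y_{\lambda,i}\otimes z,\qquad v_{(t,j)}=e_j,\qquad v_t=\sum_{j\in J}e_j,$$
$$R_{t,j}=S_{t,j}+I_{(t,j)}+I_t,\qquad A=\operatorname{span}_{t,j}(R_{t,j}),\qquad N=\operatorname{span}_{\lambda,i}(y_{\lambda,i}\otimes z\otimes v_\lambda).$$
With $L'=A\otimes V_d+V_1'\otimes N$, we claim that
$$\operatorname{rank}_{L'}(\mathcal X)=\operatorname{rank}_L(\mathcal X)\qquad\text{for all }\mathcal X\in V.\tag{6}$$

The inequality $\le$ holds because
$$\mathcal S_t=\sum_{j\in J}R_{t,j}\otimes e_j-\sum_{j\in J}I_{(t,j)}\otimes v_{(t,j)}-I_t\otimes v_t\in L'.$$

For the converse, let
$$\mathcal Y=\mathcal X+\sum_{t,j}R_{t,j}\otimes u_{(t,j)}+\mathcal Z,\qquad u_{(t,j)}\in V_d,\quad\mathcal Z\in V_1'\otimes N,$$
have minimum rank. This rank is at most $\rho$. Put $u_t=\sum_{j\in J}u_{(t,j)}$.

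Fix a label $\lambda$ and a linear functional $\psi$ on $V_d$ with $\psi(v_\lambda)=0$. Restrict $\mathcal Y$ to the coordinates $x_{\lambda,i}$ in mode 1, the coordinates $y_{\lambda,i}$ in mode 2, and the first coordinate in modes $3,\dots,d-1$. Then apply $\psi$ in mode $d$. The result is $\psi(u_\lambda)$ times the identity matrix of size $\rho+1$, so $\psi(u_\lambda)=0$. Thus $u_\lambda\in\mathbb Fv_\lambda$ for every label.

The labels $(t,j)$ give $u_{(t,j)}=\eta_{t,j}e_j$ for scalars $\eta_{t,j}$. The label $t$ then shows that $\eta_{t,j}=\eta_t$ does not depend on $j$. Since $\mathcal Z$ vanishes on the original box, the restriction of $\mathcal Y$ to that box is $\mathcal X+\sum_t\eta_t\mathcal S_t$. This proves (6).

It remains to remove the two summands of $L'$. Add further basis vectors $x'_{\lambda,i}$ in mode 1, and put
$$\mathcal B_1=\sum_{\lambda,i}x'_{\lambda,i}\otimes y_{\lambda,i}\otimes z\otimes v_\lambda.$$
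Apply Lemma 4 in mode 1 to each member of $\mathcal X+A\otimes V_d$, and take the minimum. This gives
$$\operatorname{rank}_{A\otimes V_d}(\mathcal X+\mathcal B_1)=\dim N+\operatorname{rank}_{L'}(\mathcal X).\tag{7}$$

Mode $d$ has not yet been enlarged. Apply Lemma 5, in the present format of the first $d-1$ modes, to the tuple $(R_{t,j})$. It gives rank-one tensors $G_i$ spanning a space $M$. Put $\mathcal B_2=\sum_iG_i\otimes w_i$, with new basis vectors $w_i$ in mode $d$. Lemmas 4 and 5(ii) give
$$\operatorname{rank}(\mathcal X+\mathcal B_1+\mathcal B_2)=\dim M+\operatorname{rank}_{A\otimes V_d}(\mathcal X+\mathcal B_1).\tag{8}$$

The tensor $\mathcal B_1$ uses only new indices in mode 1 and only slices in $J$, and $\mathcal B_2$ uses only new slices. Hence $\mathcal B=\mathcal B_1+\mathcal B_2$ is a $J$-frame. Equations (6)–(8) prove the lemma with $C=\dim M+\dim N$. ∎

**Remark 8** *The space $L$ need not be spanned by rank-one tensors, as in Derksen (2016), or by independent modifications of slices, as in Shitov (2019). The order is unchanged, and the size of the frame is polynomial in $\dim V$.*

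### 4.3. Definable Penalties

We next express a definable function as a minimum of matrix ranks. The proof uses the linearization trick of Higman (1940). Related encodings of polynomial systems appear in Buss et al. (1999).

**Lemma 9** *Let $\varphi:\mathbb F^k\to\mathbb Z$ be definable. There are a matrix $H(x,y)$, with entries affine in $(x,y)$, and an integer $C$ such that $\min_y\operatorname{rank}H(x,y)=C+\varphi(x)$ for all $x\in\mathbb F^k$.*

**Proof** After adding a constant, assume that $0\le\varphi\le h$ with $h\ge1$. For $0\le j<h$, choose a row vector $p_j(x,y_j)$ of polynomials that vanishes for some $y_j$ exactly when $\varphi(x)\le j$. Use disjoint sets of variables $y_j$. Let $H$ be block diagonal, with these row vectors as its blocks. Its rank is the number of nonzero blocks, so
$$\min_y\operatorname{rank}H(x,y)=\#\{j:0\le j<\varphi(x)\}=\varphi(x).$$

Suppose that entry $(\mu,\nu)$ of $H$ contains a term $\alpha\beta$, where $\alpha$ and $\beta$ are scalar multiples of monomials of positive degree. Replace $H$ by
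$$\begin{pmatrix}H-\alpha\beta\,e_\mu e_\nu^{\top}&\alpha e_\mu\\-\beta e_\nu^{\top}&1\end{pmatrix}.$$
The Schur complement of the last entry is $H$, so the rank rises by exactly one at every point. The sum of $(\text{degree}-1)$ over all nonconstant terms falls by one. After finitely many steps, all entries are affine. ∎

**Lemma 10** *Let $J\subseteq[n_d]$, let $\Lambda:\mathbb F^k\to U\otimes\mathbb F^J$ be affine, and let $\varphi:\mathbb F^k\to\mathbb Z$ be definable. There are a $J$-frame $\mathcal B$ and an integer $C$ such that, for all $\mathcal X\in V$,*
$$\operatorname{rank}(\mathcal X+\Lambda(0)+\mathcal B)=C+\min_{x\in\mathbb F^k}\big\{\operatorname{rank}(\mathcal X+\Lambda(x))+\varphi(x)\big\}.\tag{9}$$

**Proof** Take $H$ from Lemma 9, and place its rows and columns on new indices in modes 1 and 2. With $z$ as above, put $\mathcal H(x,y)=H(x,y)\otimes z\otimes e_{n_d+1}$. For every $\mathcal T\in V$,
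$$\operatorname{rank}(\mathcal T+\mathcal H(x,y))=\operatorname{rank}(\mathcal T)+\operatorname{rank}H(x,y).\tag{10}$$
To see this, note that the rows of $H(x,y)$, tensored with $z\otimes e_{n_d+1}$, span a tensor space $N$ of dimension $\operatorname{rank}H(x,y)$. By Lemma 4 in mode 1, the left side of (10) equals $\dim N+\operatorname{rank}_{V_1\otimes N}(\mathcal T)$. The last term equals $\operatorname{rank}(\mathcal T)$, because all members of $V_1\otimes N$ vanish on the original box.

As $(x,y)$ varies, $\Lambda(x)+\mathcal H(x,y)$ runs through an affine space $\Lambda(0)+\mathcal H(0,0)+L$. Here $L$ is supported on the slices in $J'=J\cup\{n_d+1\}$. Lemma 7, applied in the enlarged format, gives a $J'$-frame $\mathcal B'$ and an integer $C'$ with
$$\operatorname{rank}(\mathcal X+\Lambda(0)+\mathcal H(0,0)+\mathcal B')=C'+\min_{x,y}\operatorname{rank}(\mathcal X+\Lambda(x)+\mathcal H(x,y)).$$
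Use (10) and minimize over $y$ first. This gives (9) with $\mathcal B=\mathcal H(0,0)+\mathcal B'$, which is a $J$-frame for $V$. ∎

## 5. Tensor Completion: Main Results

### 5.1. Characterization of Rank Profiles

**Theorem 11** *Let $\mathbb F$ be any field, let $d\ge3$, and let $\mathscr C$ be the set of completions of a sampled $d$-way tensor. A function $f:\mathscr C\to\mathbb Z$ is a rank profile if and only if it is definable and*
$$|f(\mathcal X)-f(\mathcal Y)|\le\operatorname{rank}(\mathcal X-\mathcal Y)\qquad\text{for all }\mathcal X,\mathcal Y\in\mathscr C.\tag{11}$$

**Proof** The conditions are necessary because rank is definable and subadditive.

Conversely, extend $f$ to a function $\varphi$ on $V$ by giving it the value $\max f$ outside $\mathscr C$. Each sublevel set of $\varphi$ is either a sublevel set of $f$ or all of $V$, so $\varphi$ is definable. Apply Lemma 10 with $J=[n_d]$ and $\Lambda(\mathcal S)=-\mathcal S$ for $\mathcal S\in V$. We obtain a frame $\mathcal B$ with
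$$\operatorname{rank}(\mathcal X+\mathcal B)=C+\min_{\mathcal S\in V}\big\{\operatorname{rank}(\mathcal X-\mathcal S)+\varphi(\mathcal S)\big\}.$$
Let $\mathcal X\in\mathscr C$. Every term in the minimum is at least $f(\mathcal X)$, by (11) if $\mathcal S\in\mathscr C$ and by the choice of $\varphi$ otherwise. The choice $\mathcal S=\mathcal X$ gives equality. ∎

**Corollary 12** *Let $\mathbb F$ be $\mathbb R$, an algebraically closed field, or a finite field.*

*(i) For every format $V$ there is a frame $\mathcal B$ such that*
$$\operatorname{rank}(\mathcal B+\mathcal X)=\operatorname{rank}(\mathcal B)-\operatorname{rank}(\mathcal X)\qquad\text{for all }\mathcal X\in V.$$

*(ii) Every nonempty definable subset of $\mathscr C$ becomes the set of completions of minimum rank for some frame, and the set of completions of maximum rank for some frame.*

**Proof** Over these fields, complements of definable sets are definable. For (i), let all entries be missing and take $f=-\operatorname{rank}$. Setting $\mathcal X=0$ identifies the constant. For (ii), apply the theorem to the indicator functions of the complement and of the set. Every function with values in $\{0,1\}$ satisfies (11). ∎

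Thus one frame reverses the order by rank of the completions of every sampled tensor of a given format. The completions of least rank become exactly those of greatest rank.

### 5.2. The Number of Completions of Each Rank

By Corollary 12(ii), the larger of two ranks may occur only finitely often. This already happens in the smallest format.

**Example 1** *Consider the real $2\times2\times2$ tensor with slices*
$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad\begin{pmatrix}t&1\\0&0\end{pmatrix},$$
*where $t$ is missing. Its rank is two exactly when the second slice is diagonalizable, that is, when $t\ne0$. At $t=0$ it has three nonzero entries, so its rank is three. There are completions of rank two, but only one of rank three. Lemmas 12 and 16 of Ashraphijuo and Wang (2020), which would give infinitely many, therefore need an additional hypothesis.*

We now determine exactly what can happen over $\mathbb R$. Suppose that the completions of a sampled tensor have least rank $r_0$ and greatest rank $r_0+h$. Let $\delta_j$ be the dimension of the semialgebraic set of completions of rank $r_0+j$. We call $(\delta_0,\dots,\delta_h)$ the *dimension sequence* of the sampled tensor.

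**Theorem 13** *Let $d\ge3$ and $m\ge1$. A sequence of integers $(\delta_0,\dots,\delta_h)$ is the dimension sequence of a real $d$-way tensor with exactly $m$ missing entries if and only if $h\le m$ and, for some $0\le p\le q\le h$,*
$$0\le\delta_0<\cdots<\delta_p,\qquad\delta_p=\cdots=\delta_q=m,\qquad\delta_q>\cdots>\delta_h\ge0.$$

**Proof** Identify the completions with $\mathbb R^m$. Let $D(x,y)$ be the number of coordinates in which $x$ and $y$ differ.

We first prove necessity. The function $f=\operatorname{rank}-r_0$ satisfies $|f(x)-f(y)|\le D(x,y)$. Hence $h\le m$, and $f$ takes every value in $\{0,\dots,h\}$. The level sets cover $\mathbb R^m$, so some $\delta_j$ equals $m$. Let $p$ and $q$ be the first and last such indices.

Suppose that $\delta_j<m$ for some $p<j<q$, so that $\{f=j\}$ is a null set. For almost every pair $(x,y)$, none of the points
$$(y_1,\dots,y_i,x_{i+1},\dots,x_m),\qquad0\le i\le m,$$
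lies in this set. We can therefore choose such a pair with $f(x)=p$ and $f(y)=q$. Along these points, $f$ moves from $p$ to $q$ in steps of at most one and avoids $j$, which is impossible.

Next, let $j<p$ and $E=\{f\le j\}$, so that $\dim E<m$. Choose a smooth submanifold of $E$ of dimension $\dim E$ and a point on it. Some coordinate vector $e_i$ is not tangent there, so $\dim(E+\mathbb Re_i)>\dim E$. Since $E+\mathbb Re_i\subseteq E\cup\{f=j+1\}$, we get $\delta_{j+1}>\dim E\ge\delta_j$. For $j>q$, the same argument applied to $\{f\ge j\}$ gives $\delta_{j-1}>\delta_j$.

We now prove sufficiency. Start from the $m\times\cdots\times m$ tensor whose diagonal is missing and whose other entries are zero. The difference of two completions $x$ and $y$ has rank $D(x,y)$. For $0\le j\le h$, put
$$E_j=(2j,\dots,2j)+\big([0,1]^{\delta_j}\times\{0\}^{m-\delta_j}\big).$$
Points of different sets $E_j$ are at distance $m\ge h$. Following the usual extension formulas for Lipschitz functions (McShane, 1934), define
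$$f^+(x)=\min_j\{j+D(x,E_j)\},\qquad f^-(x)=\max_j\{j-D(x,E_j)\},$$
$$f=\max\{f^-,\min\{p,f^+\}\}.$$
All three functions are semialgebraic, are 1-Lipschitz for $D$, and equal $j$ on $E_j$. Also $0\le f\le h$. Thus $\dim\{f=j\}\ge\delta_j$, with equality when $p\le j\le q$.

If $f(x)=j<p$, then $f^+(x)\le j$, so $D(x,E_i)\le j-i$ for some $i\le j$. For each $i$, such points form a set of dimension at most $\delta_i+j-i\le\delta_j$. If $f(x)=j>q$, then $f^-(x)=j$, so $D(x,E_i)=i-j$ for some $i\ge j$. Such points form a set of dimension at most $\delta_i+i-j\le\delta_j$.

Hence $\dim\{f=j\}=\delta_j$ for all $j$. Theorem 11 realizes $f$ without adding any missing entry. ∎

**Remark 14** *Theorem 13 gives $\delta_j\ge1$ for $0<j<h$. The conclusion of Lemma 16 of Ashraphijuo and Wang (2020) therefore holds whenever some completion also has rank greater than $r$. The necessity half of the theorem is an analogue, for sampled tensors, of the results of Bernardi et al. (2018) and Buczyński et al. (2018) mentioned in Section 1.*

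## 6. Tensor Space Clustering: Main Results

A joining cost differs from a rank profile in that the new subtensors must be left as they are. All auxiliary entries must belong to other slices, which is the reason for keeping track of $J$ in Section 4. Put $s=\dim U$. We call a function $g$ on the subspaces of $U$ definable if $S\mapsto g(A_S)$ is definable on $U^s$.

**Theorem 15** *Let $\mathbb F$ be any field and let $d\ge3$. An integer function $g$ on the subspaces of $U$ is a joining cost if and only if*

*(i) $g$ is definable and $g(0)=0$;*

*(ii) $g(A)\le g(A')$ whenever $A\subseteq A'$;*

*(iii) $g(A+\mathbb Fu)\le g(A)+1$ for every $A$ and every rank-one $u\in U$.*

**Proof** Necessity follows from Definition 2, equation (1) and the definability of rank.

For sufficiency, first observe that (ii) and (iii) give
$$g(A)\le g(A')+\tau(A\mid A')\qquad\text{for all subspaces }A,A'\subseteq U,\tag{12}$$
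with equality when $A'=A$.

Take $U'$ and $G_1,\dots,G_h$ from Lemma 5. We work in $U'\otimes\mathbb F^{s+h}$, with $J=\{s+1,\dots,s+h\}$. For $S\in U^s$, put
$$\Lambda(S)=\sum_{i=1}^hG_i(S)\otimes e_{s+i},\qquad\varphi(S)=g(A_S)-\dim A_S.$$
The map $\Lambda$ is affine. The function $\varphi$ is definable, because a lower bound on $\dim A_S$ says that some minor is nonzero.

Given a subspace $A\subseteq U$, choose $\mathcal X\in U\otimes\mathbb F^s$ whose slices span $A$. Lemmas 4 and 5, together with (1), give
$$\operatorname{rank}(\mathcal X+\Lambda(S))=h-s+\dim A_S+\tau(A\mid A_S).$$
Every subspace of $U$ has the form $A_S$. By Lemma 10 and (12), there are a $J$-frame $\mathcal B$ and an integer $C$, both independent of $A$, with
$$\operatorname{rank}(\mathcal X+\Lambda(0)+\mathcal B)=C+\min_S\big\{g(A_S)+\tau(A\mid A_S)\big\}=C+g(A).$$

Let $B$ be the span of the slices of $\Lambda(0)+\mathcal B$. The first $s$ slices of this tensor are zero, and $\mathcal X$ occupies only those slices. The left side above is therefore $\tau(A+B)$. Taking $A=0$ gives $C=\tau(B)$. ∎

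**Corollary 16** *Let $\mathbb F$ be any field and let $d\ge3$.*

*(i) Let $w$ be any monotone integer function on the subsets of $[c]$, with $w(\emptyset)=0$. There are a cluster and subtensors $X_1,\dots,X_c$ such that, for every $I\subseteq[c]$, adding $\{X_i:i\in I\}$ to the cluster costs exactly $w(I)$.*

*(ii) Let $K\subseteq U$ be a nonempty definable set closed under scalar multiplication. There is a cluster that a single subtensor $X\in U$ can join at no cost if and only if $X\in K$, and that no two linearly independent members of $U$ can join together at no cost.*

**Proof** For (i), put $q=\max\{1,w([c])\}$. In the format $cq\times cq\times1\times\cdots\times1$, let $X_1,\dots,X_c$ be $q\times q$ identity blocks on disjoint rows and columns. Write $A_I=\operatorname{span}(X_i:i\in I)$, and define
$$g(A)=\min_{I'\subseteq[c]}\big\{w(I')+\tau(A\mid A_{I'})\big\}.$$
Each term is definable and satisfies (ii) and (iii) of Theorem 15. The same is then true of $g$, and $g(0)=0$. Hence $g$ is a joining cost.

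It remains to check that $g(A_I)=w(I)$. A term with $I'\supseteq I$ equals $w(I')\ge w(I)$, with equality for $I'=I$. If instead some $i\in I$ is not in $I'$, then every member of $X_i+A_{I'}$ has rank at least $q$. The term is then at least $q\ge w(I)$.

For (ii), put $g(A)=0$ if $A=\mathbb FX$ for some $X\in K$, and $g(A)=1$ otherwise. The condition $g(A_S)=0$ says that all the $S_t$ are multiples of one member of $K$, so $g$ is definable. It is monotone, vanishes at $0$, and takes values in $\{0,1\}$. Theorem 15 applies. ∎

For $K=U$, every subtensor in $U$ fits the cluster at its present dimension, but no independent pair does. A test that admits subtensors to a cluster one at a time can therefore depend entirely on the order in which they arrive.

## 7. Conclusions

We have characterized the functions that describe the CP rank of the completions of a sampled tensor, up to a frame and an additive constant. We have also characterized the functions that describe the cost of joining a cluster. In both cases the elementary necessary conditions are sufficient, over every field and in every order $d\ge3$. Over the reals, this determines all dimension sequences of the sets of completions of each rank.

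The frames constructed here are large and highly structured, so the results do not conflict with recovery guarantees for generic data of low rank. They show that any further rule for comparing completions must use an assumption such as genericity, or a bound on the rank or the format. Two questions remain open here. The first is how small a frame can be for a given profile. The second is whether an analogous theorem holds for border rank, where lower semicontinuity is an additional necessary condition and the proof of Lemma 4 does not apply.

## References

M. Ashraphijuo and X. Wang. Union of low-rank tensor spaces: Clustering and completion. *Journal of Machine Learning Research*, 21:1–36, 2020.

A. Bernardi, G. Blekherman, and G. Ottaviani. On real typical ranks. *Bollettino dell'Unione Matematica Italiana*, 11:293–307, 2018.

A. Bernardi, A. Oneto, and P. Santarsiero. Decomposition loci of tensors. arXiv:2407.18138, 2024.

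J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

J. Buczyński, K. Han, M. Mella, and Z. Teitler. On the locus of points of high rank. *European Journal of Mathematics*, 4:113–136, 2018.

J. F. Buss, G. S. Frandsen, and J. O. Shallit. The computational complexity of some problems of linear algebra. *Journal of Computer and System Sciences*, 58(3):572–596, 1999.

H. Derksen. Matrix completion and tensor rank. *Linear and Multilinear Algebra*, 64(4):680–685, 2016.

J. Håstad. Tensor rank is NP-complete. *Journal of Algorithms*, 11(4):644–654, 1990.

G. Higman. The units of group-rings. *Proceedings of the London Mathematical Society*, 46:231–248, 1940.

J. E. Hopcroft and L. R. Kerr. On minimizing the number of multiplications necessary for matrix multiplication. *SIAM Journal on Applied Mathematics*, 20:30–36, 1971.

E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.

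M. Schaefer and D. Štefankovič. The complexity of tensor rank. *Theory of Computing Systems*, 62(5):1161–1174, 2018.

Y. Shitov. How hard is the tensor rank? arXiv:1611.01559, 2016.

Y. Shitov. Counterexamples to Strassen's direct sum conjecture. *Acta Mathematica*, 222(2):363–379, 2019. Preliminary version: arXiv:1712.08660.

Y. Shitov. Higher rank substitutions for tensor decompositions. Preprint, n.d.
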